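# Sharp Sample Sizes for Kernel Quadrature Rules and Feature Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many features, or quadrature nodes, are needed to reach a given accuracy, in the worst case over all kernels with prescribed eigenvalues. Bach (2017) bounded this number up to logarithmic terms, and later work identified the worst-case error up to constant factors. For approximating the whole unit ball of the function space, we show that the answer lies between $N-O(N^{1-c})$ and $N$, where $N$ is an explicit function of the eigenvalues and the accuracy. The constants are universal, and the eigenvalues are only assumed to be summable. For a single integral, the answer is the degrees of freedom of the kernel, up to an additive constant. For example, with eigenvalues $m^{-2}$, the two worst-case errors with $n$ nodes are asymptotic to $\pi/n$ and $\pi/(2n)$.

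## 1. Introduction

Kernel methods are often made tractable by keeping finitely many features of an infinite expansion. Integrals are likewise computed from finitely many function values. Bach (2017) showed that the second problem is an instance of the first, and related both to the degrees of freedom
$$d(\lambda)=\sum_{m\ge1}\frac{\mu_m}{\mu_m+\lambda},$$
where $(\mu_m)$ are the eigenvalues of the integral operator. His main result is that $5d(\lambda)\log(16d(\lambda)/\delta)$ independent samples from a suitable density give squared error $4\lambda$ with probability $1-\delta$.

It is now known that the logarithm disappears when the points are selected with more care (Dolbeault et al., 2023; Chkifa et al., 2026). A constant factor still separates these upper bounds from the known lower bounds. We close this gap for every spectrum. For a squared error $0<\varepsilon<\mu_1$, the relevant quantity is
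$$N(\varepsilon)=\inf_{0<t<\mu_1/(\mu_1-\varepsilon)}\ \sum_{m\ge1}b_m(t),\qquad b_m(t)=\frac{\mu_m}{(1-t)\mu_m+t\varepsilon}.\tag{1}$$

Our contributions are as follows.

- Every feature expansion contains at most $N(\varepsilon)$ features that approximate the unit ball with squared error $\varepsilon$ (Section 4.1).
- For every spectrum and every $\varepsilon$, some kernel requires $N(\varepsilon)-C\,N(\varepsilon)^{1-c}$ nodes, with universal $C,c>0$ (Section 4.2). This matching lower bound is the main part of the work.
- For one prescribed integral, the worst-case number of nodes is $d(\varepsilon)+O(1)$ (Section 4.3).
- For polynomially decaying eigenvalues, both asymptotic constants have closed forms (Section 4.4).

## 2. Feature Expansions

**Expansions and spectra.** A *spectrum* is a summable sequence $\mu_1\ge\mu_2\ge\dots>0$. An *expansion* with this spectrum is a square-integrable map $v\mapsto\varphi_v$, from a probability space $(\mathcal V,d\tau)$ to a separable real Hilbert space, such that
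$$\Sigma=\int_{\mathcal V}\varphi_v\otimes\varphi_v\,d\tau(v)$$
has eigenvalues $(\mu_m)$. For random features, the Hilbert space is $L_2(d\rho)$ and $\Sigma$ is the integral operator of the kernel $k(x,y)=\int\varphi_v(x)\varphi_v(y)\,d\tau(v)$. The unit ball of the reproducing kernel Hilbert space (RKHS) $\mathcal F$ is then $\{\Sigma^{1/2}g:\|g\|\le1\}$.

**Approximation error.** For a finite set $S\subset\mathcal V$, let $E(S,g)$ be the squared distance from $\Sigma^{1/2}g$ to the span of $\{\varphi_v:v\in S\}$. By duality, the squared error over the unit ball is
$$E(S)=\sup_{\|g\|\le1}E(S,g)=\sup\big\{\langle y,\Sigma y\rangle:\ \|y\|\le1,\ y\perp\varphi_v\text{ for all }v\in S\big\}.\tag{2}$$

**Goal.** Given a spectrum, let $n_{\rm all}(\varepsilon)$ be the least $n$ such that every expansion with this spectrum has a set $S$ with $|S|\le n$ and $E(S)\le\varepsilon$. No guarantee that depends only on the eigenvalues can use fewer features.

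## 3. Quadrature in RKHSs

### 3.1 Nodes as features

We use the setting of Bach (2017). The probability measure $d\rho$ has full support, the kernel $k$ is continuous with finite trace, and $\mathcal F$ is separable and dense in $L_2(d\rho)$. Quadrature corresponds to the expansion $\varphi_x=\Sigma^{-1/2}k(\cdot,x)$ with $d\tau=d\rho$, for which
$$E(S,g)=\sup\Big\{\Big(\int hg\,d\rho\Big)^2:\ \|h\|_{\mathcal F}\le1,\ h|_S=0\Big\}.$$
This is the squared worst-case error of the best rule with nodes $S$ for $\int hg\,d\rho$. Similarly, $E(S)$ is the squared worst-case error of the best $L_2$-reconstruction of $h$ from $h|_S$.

When $g$ is known in advance, the nodes may depend on it. Let $n_{\rm one}(\varepsilon)$ be the least $n$ such that, for every such pair $(k,d\rho)$ with the given spectrum and every $\|g\|\le1$, some $S$ with $|S|\le n$ has $E(S,g)\le\varepsilon$.

### 3.2 Related work

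**Function approximation.** Following Krieg and Ullrich (2021) and Nagel et al. (2022), Dolbeault et al. (2023) proved that $Cm$ nodes give $E(S)\le m^{-1}\sum_{j>m}\mu_j$. Hinrichs et al. (2022) construct kernels for which $\lfloor m/8\rfloor$ nodes can do no better, for infinitely many $m$. The best explicit bound we know is Corollary 12 of Chkifa et al. (2026): for $n\ge m$, some $n$ nodes satisfy
$$\sqrt{E(S)}\le\Big(1+\frac1{1-\sqrt{(m-1)/n}}\Big)\Big(\sqrt{\mu_{m+1}}+\Big(\frac1n\sum_{j>m+1}\mu_j\Big)^{1/2}\Big).\tag{3}$$

**Single integrals.** Belhadji et al. (2020) compute the expected error of volume sampling exactly, and Epperly and Moreno (2023) analyze a faster sampler. Our upper bound on $n_{\rm one}$ is a short deduction from the first of these papers. The new part of Section 4.3 is the lower bound.

**Column selection.** Our upper bound on $n_{\rm all}$ uses the lower barrier of Batson et al. (2012), with the same one-step computation as Marcus et al. (2022, Lemma 4.3). Cai et al. (2023) apply a barrier to the reciprocal eigenvalues of a finite matrix, and bound the error in terms of its extreme eigenvalues and harmonic mean.

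Three earlier ideas enter our lower bounds. Marcus et al. (2022, Section 1), referring to Srivastava, note that Gaussian matrices and large deviations show the sharpness of the restricted invertibility bound. Matrices with columns $e_0+\delta e_j$ are standard hard instances for column selection (Boutsidis et al., 2014), and we use weighted versions of them. Following the trace of a resolvent through successive rank-one updates goes back to Marchenko and Pastur (1967).

## 4. Theoretical Analysis

Propositions 1 and 2 together give our main result: for every spectrum and all $0<\varepsilon<\mu_1$,
$$N(\varepsilon)-C\,N(\varepsilon)^{1-c}\ \le\ n_{\rm all}(\varepsilon)\ \le\ N(\varepsilon).$$

### 4.1 Upper bound

The next proposition is proved in Appendix A.

**Proposition 1 (Upper bound).** *Consider any expansion.*

*(a) For $0<\varepsilon<\mu_1$, there is a set $S$ with $|S|\le N(\varepsilon)$ and $E(S)\le\varepsilon$.*

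*(b) Let $q$ be a positive probability density with respect to $d\tau$, let $\lambda>0$, and let $n\ge4d(4\lambda)$. There are $v_1,\dots,v_n$ such that*
$$\sup_{\|g\|\le1}\ \inf_{\|\beta\|_2^2\le4/n}\Big\|\Sigma^{1/2}g-\sum_{i=1}^n\beta_iq(v_i)^{-1/2}\varphi_{v_i}\Big\|^2\le4\lambda.$$

Part (b) is the approximation guarantee of Bach's Proposition 1, including its bound on the coefficients. The points are now chosen sequentially instead of independently. With $q(v)\propto\|\varphi_v\|^2$, each rescaled feature has squared norm $\operatorname{tr}\Sigma$, so his bound on the size of the features holds too.

**Relation to the degrees of freedom.** Taking $t=\lambda/(\lambda+\varepsilon)$ in (1) gives
$$N(\varepsilon)\le(1+\lambda/\varepsilon)\,d(\lambda)\quad\text{for all }\lambda>0.$$
In particular, $N(\varepsilon)\le2d(\varepsilon)$.

**Relation to eigenvalue tails.** Let $T_m=\sum_{j>m}\mu_j$. For $t<1$, the sum in (1) is at most $m/(1-t)+T_m/(t\varepsilon)$. Hence $N(\varepsilon)\le(\sqrt m+\sqrt{T_m/\varepsilon})^2$, and we obtain the following counterpart of (3):
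$$\inf_{|S|\le n}\sqrt{E(S)}\le\frac{\sqrt{T_m}}{\sqrt{n+1}-\sqrt m}\qquad(n\ge m).$$

### 4.2 Lower bound

The next proposition is proved in Appendix B.

**Proposition 2 (Lower bound).** *There are universal constants $C,c>0$ with the following property. For every spectrum and every $0<\varepsilon<\mu_1$, there is a kernel on a countable probability space, with exactly this spectrum, for which*
$$E(S)\le\varepsilon\quad\Longrightarrow\quad|S|\ge N(\varepsilon)-C\,N(\varepsilon)^{1-c}.$$

Some comments on its scope:

- Unlike the lower bound of Bach (2017), it puts no constraint on the coefficients or on the norms of the features.
- The hard instance is a quadrature problem. To first order, quadrature is therefore as hard in the worst case as general feature selection.
- The kernel depends on $\varepsilon$, and a particular kernel may need fewer nodes. We have not tried to optimize $c$.

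**Sketch of proof.** A change of variables reduces the problem to $\varepsilon=1$ and eigenvalues $c_m$ with $\sum c_m^2=\sum c_m$. We must show that almost $\sum c_m$ nodes can be necessary.

If the $c_m$ are bounded, we build the kernel from a finite pool of Gaussian vectors. The probability that a fixed selection of this size reaches the accuracy is exponentially small in the *square* of the size. This allows a union bound over all selections. Very small eigenvalues act as noise attached to individual nodes, so they do not enlarge the pool.

A few very large eigenvalues would spoil this estimate. We treat their effect with a separate deterministic block.

### 4.3 Quadrature for a single integral

The next proposition is proved in Appendix C.

**Proposition 3 (One integral).** *For every spectrum and every $\varepsilon>0$,*
$$d(\varepsilon)-\frac{2\operatorname{tr}\Sigma}{\mu_1}\ \le\ n_{\rm one}(\varepsilon)\ \le\ \lceil d(\varepsilon)\rceil.$$
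*The lower bound already holds for $g=1$.*

Since $N(\varepsilon)\le2d(\varepsilon)$, requiring one set of nodes to serve all $g$ costs asymptotically at most a factor of two.

### 4.4 Polynomial decay

Suppose that $\mu_m\sim m^{-2s}$ with $s>1/2$, as for Sobolev spaces, and put $\alpha=1/(2s)$. Comparison with an integral gives
$$d(\lambda)\sim\lambda^{-\alpha}\int_0^\infty\frac{dx}{1+x^{2s}}=\frac{\pi\alpha}{\sin\pi\alpha}\,\lambda^{-\alpha}.$$
For $t<1$ we have $\sum_mb_m(t)=(1-t)^{-1}d\big(t\varepsilon/(1-t)\big)$. As $\varepsilon\to0$, the function $\varepsilon^\alpha\sum_mb_m(t)$ therefore tends to
$$\frac{\pi\alpha}{\sin\pi\alpha}\,t^{-\alpha}(1-t)^{\alpha-1},$$
which has a strict minimum at $t=\alpha$. The sum in (1) is convex on its whole interval of definition, so the infima converge as well. Propositions 1–3 now give
$$n_{\rm all}(\varepsilon)\sim\frac{\pi\,(2s-1)^{\frac1{2s}-1}}{\sin\frac{\pi}{2s}}\,\varepsilon^{-\frac1{2s}},\qquad n_{\rm one}(\varepsilon)\sim\frac{\pi}{2s\,\sin\frac{\pi}{2s}}\,\varepsilon^{-\frac1{2s}}.$$

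For $s=1$, optimizing (3) over $m$ guarantees about $15/\sqrt\varepsilon$ nodes, while counting dimensions shows that about $1/\sqrt\varepsilon$ are necessary. The true worst case is $\pi/\sqrt\varepsilon$.

## 5. Conclusion

The best sample size that the eigenvalues alone can guarantee is $(1+o(1))N(\varepsilon)$ for the whole unit ball, and $d(\varepsilon)+O(1)$ for one integral. The true order of $N(\varepsilon)-n_{\rm all}(\varepsilon)$ remains open, as do the sharp constants for rules with non-negative weights.

## References

- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.*, 2017. arXiv:1502.06800.
- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- A. Belhadji, R. Bardenet, P. Chainais. Kernel interpolation with continuous volume sampling. *ICML*, 2020. arXiv:2002.09677.
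- C. Boutsidis, P. Drineas, M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM J. Comput.*, 2014.
- J.-F. Cai, Z. Xu, Z. Xu. Interlacing polynomial method for the column subset selection problem. arXiv:2303.07984, 2023.
- A. Chkifa, M. Dolbeault, D. Krieg, M. Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719, 2026.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
- M. Dolbeault, D. Krieg, M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.*, 2023. arXiv:2204.12621.
- E. Epperly, E. Moreno. Kernel quadrature with randomly pivoted Cholesky. *NeurIPS*, 2023.
- A. Hinrichs, D. Krieg, E. Novak, J. Vybíral. Lower bounds for integration and recovery in $L_2$. *J. Complexity*, 2022.
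- D. Krieg, M. Ullrich. Function values are enough for $L_2$-approximation. *Found. Comput. Math.*, 2021.
- V. Marchenko, L. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.*, 1967.
- A. Marcus, D. Spielman, N. Srivastava. Interlacing families III: Sharper restricted invertibility estimates. *Israel J. Math.*, 2022. arXiv:1712.07766.
- N. Nagel, M. Schäfer, T. Ullrich. A new upper bound for sampling numbers. *Found. Comput. Math.*, 2022.
- M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

## Appendix A. Proof of Proposition 1

Fix $z<1/\mu_1$ and $\nu>0$, and put $\Phi=\sum_m\mu_m/(1-z\mu_m)$. We first show that for every $n\ge0$ there are $v_1,\dots,v_n$ with
$$\Big(z+\frac{n+1}{\nu+\Phi}\Big)\Sigma\preccurlyeq I+\frac1\nu\sum_{i=1}^n\varphi_{v_i}\otimes\varphi_{v_i}.\tag{4}$$

Call a bounded operator $M$ *admissible* if it is positive, has a bounded inverse, and satisfies $\operatorname{tr}\Sigma M^{-1}\le\Phi$. The operator $I-z\Sigma$ is admissible.

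Let $M$ be admissible, let $\omega_m$ be the eigenvalues of $M^{-1/2}\Sigma M^{-1/2}$, and put $\Delta=1/(\nu+\Phi)$. Since $\Delta\sum\omega_m<1$, the operator $M'=M-\Delta\Sigma$ is positive with a bounded inverse. Put $\omega_m'=\omega_m/(1-\Delta\omega_m)$. The Sherman–Morrison formula gives
$$\operatorname{tr}\Sigma\big(M'+\nu^{-1}\varphi_v\otimes\varphi_v\big)^{-1}=\sum\omega_m'-\frac{\langle\varphi_v,M'^{-1}\Sigma M'^{-1}\varphi_v\rangle}{\nu+\langle\varphi_v,M'^{-1}\varphi_v\rangle}.$$
Under $d\tau$, the numerator has mean $\sum\omega_m'^2$ and the denominator has mean $\nu+\sum\omega_m'$.

Let $\Pi=\sum\omega_m\omega_m'$. The identity $\omega_m'=\omega_m+\Delta\omega_m\omega_m'$ gives $\sum\omega_m'=\sum\omega_m+\Delta\Pi$. By Cauchy–Schwarz, $\Pi^2\le(\sum\omega_m)(\sum\omega_m\omega_m'^2)$. Therefore
$$\Big(\nu+\sum\omega_m'\Big)\Delta\Pi\le\Pi+\Delta^2\Pi^2\le\Pi+\Delta\sum\omega_m\omega_m'^2=\sum\omega_m'^2.$$
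So the fraction is at least $\Delta\Pi$ for some $v$, and for this $v$ the operator $M'+\nu^{-1}\varphi_v\otimes\varphi_v$ is admissible. After $n$ such steps from $I-z\Sigma$, we may subtract $\Delta\Sigma$ once more and keep a positive operator. This is (4).

**Part (a).** Let $n=\lfloor N(\varepsilon)\rfloor$, choose $t$ with $\sum b_m(t)<n+1$, and put $z=(t-1)/(t\varepsilon)$. Then
$$z<1/\mu_1,\qquad\Phi=t\varepsilon\sum b_m(t),\qquad 1/\varepsilon-z=1/(t\varepsilon).$$
For small $\nu$, the coefficient of $\Sigma$ in (4) thus exceeds $1/\varepsilon$. Testing (4) on vectors orthogonal to all $\varphi_{v_i}$ and using (2) gives $E(S)\le\varepsilon$.

**Part (b).** The expansion $\tilde\varphi_v=q(v)^{-1/2}\varphi_v$, with measure $q\,d\tau$, has the same operator $\Sigma$. Apply (4) to it with $z=-1/(4\lambda)$ and $\nu=n\lambda$. Since $\Phi=4\lambda d(4\lambda)\le n\lambda$, we get $\Sigma\preccurlyeq4(\hat\Sigma+\lambda I)$, where $\hat\Sigma=\frac1n\sum\tilde\varphi_{v_i}\otimes\tilde\varphi_{v_i}$. For $f=\Sigma^{1/2}g$ with $\|g\|\le1$, it follows that
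$$\min_\beta\Big\{\Big\|f-\sum_i\beta_i\tilde\varphi_{v_i}\Big\|^2+n\lambda\|\beta\|_2^2\Big\}=\lambda\langle f,(\hat\Sigma+\lambda I)^{-1}f\rangle\le4\lambda.$$
The minimizer satisfies both required bounds. ∎

## Appendix B. Proof of Proposition 2

### B.1 Matrix formulation

Let $K$ be the Gram matrix of vectors $(\psi_x)$. For a set $S$ of indices, define
$$\begin{aligned}E_K(S)&=\sup\Big\{\sum_x\langle\zeta,\psi_x\rangle^2:\ \|\zeta\|\le1,\ \zeta\perp\psi_x\text{ for }x\in S\Big\}\\&=\sup\big\{\|h\|^2:\ h\in K^{1/2}\mathbb B,\ h|_S=0\big\},\end{aligned}$$
where $\mathbb B$ is the Euclidean unit ball. For finite $K$, let $\operatorname{cost}(K)=\min\{|S|:E_K(S)\le1\}$.

The ellipsoid $K^{1/2}\mathbb B$ grows with $K$ in the semidefinite order, so the cost is monotone. The error of a direct sum is the maximum of the errors of its blocks, so the cost is additive over direct sums.

We say that $K$ is *dominated* by a list of positive numbers if its non-zero eigenvalues can be matched to distinct entries of the list that are at least as large.

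Finally, let $K$ be an injective positive trace-class operator on $\ell_2(\mathbb N)$, and let $\rho$ be a probability vector with positive entries. Then $k(x,y)=K_{xy}/\sqrt{\rho_x\rho_y}$ is a kernel as in Section 3.1. The isometry $h\mapsto(\sqrt{\rho_x}\,h(x))_x$ turns its integral operator into $K$, and $E(S)=E_K(S)$.

### B.2 A block with one large eigenvalue

**Lemma 4.** *Let $\beta>2$ and $\kappa_1,\dots,\kappa_D\in(0,1)$. Some matrix dominated by $(\beta,\kappa_1,\dots,\kappa_D)$ has cost at least $\big(1-\frac1{\beta-1}\big)\sum_x\kappa_x$.*

**Proof.** Let $w_x^2=a\kappa_x(1-\kappa_x)$, with $a$ chosen so that $\|w\|^2=\beta-1$. The vectors $\psi_x=(w_x,\sqrt{\kappa_x}\,e_x)$ have Gram matrix $K=ww^\top+\operatorname{diag}(\kappa)$. Its largest eigenvalue is at most $\beta$, so it is dominated by the list, by interlacing.

Given $S$, let $\zeta=(1,y)$, where $y_x=-w_x/\sqrt{\kappa_x}$ on $S$ and $y_x=w_x\sqrt{\kappa_x}/(1-\kappa_x)$ elsewhere. Then $\zeta\perp\psi_x$ for $x\in S$, and
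$$\sum_x\langle\zeta,\psi_x\rangle^2-\|\zeta\|^2=\sum_{x\notin S}\frac{w_x^2}{1-\kappa_x}-\sum_{x\in S}\frac{w_x^2}{\kappa_x}-1=a\Big(\sum_x\kappa_x-|S|\Big)-1.$$
So $E_K(S)\le1$ forces $|S|\ge\sum\kappa_x-1/a$, and $1/a\le\sum\kappa_x/(\beta-1)$. ∎

### B.3 Gaussian rank-one updates

In the rest of Appendix B, $0<\delta\le\delta_0$ for a sufficiently small universal $\delta_0$, and $\eta=\delta^2$. We write $\tilde O(a)$ for a complex number of modulus at most $\delta^{-C}a$, with $C$ universal.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a real matrix $W$ and a standard Gaussian vector $u$, with a universal $c_0>0$,
$$\mathbb P\big(|u^\top Wu-\operatorname{tr}W|>x\big)\le2\exp\Big(-c_0\min\Big\{\frac{x^2}{\|W\|_F^2},\frac{x}{\|W\|}\Big\}\Big).$$

**Lemma 5.** *There is a universal $C_1$ such that the following holds. Let $B$ be a positive definite matrix with $\|B\|\le1/\delta$, and put $X=\operatorname{tr}B$ and $Y=\operatorname{tr}B^2$. For $\nu_1,\dots,\nu_r>0$, put*
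$$Q=\sum_{j=1}^r\frac1{\nu_j+X},\qquad\sigma=\sum_{j=1}^r\frac{Y}{(\nu_j+X)^2}.$$
*Assume that $\delta^{-C_1}\le X\le2Y$, $r\le X/\delta^3$ and $\sigma\le1-\eta$. If $u_1,\dots,u_r$ are independent standard Gaussian vectors, then with probability at least $1-\exp(-\delta^{C_1}X^2)$,*
$$\lambda_{\min}\Big(B^{-1}+\sum_{j=1}^r\nu_j^{-1}u_ju_j^\top\Big)\le Q+(1-\sigma)\frac XY+\eta.\tag{5}$$

**Proof.** We use two small parameters $\gamma$ and $\xi$. They will be fixed, in this order, as universal powers of $\delta$. The constant $C_1$ is chosen last, so we may assume $1/X\le\xi$.

Let $M_j=B^{-1}+\sum_{l\le j}\nu_l^{-1}u_lu_l^\top$. Starting from $z_0=\mathrm i\gamma$, define
$$G_j=\operatorname{tr}(M_j-z_j)^{-1},\qquad z_j=z_{j-1}+\frac1{\nu_j+G_{j-1}}.$$
We stop the recursion at the first index $j$, if there is one, that violates
$$|G_j-G_0|\le\gamma^2X.\tag{6}$$

*Step 1: consequences of (6).* The implied constants in this step do not depend on $\gamma$. Expanding in the eigenvalues of $B$ gives $G_0=X+\mathrm i\gamma Y+\tilde O(\gamma^2X)$. Any $G_l$ satisfying (6) has the same expansion. Since $Y\le X/\delta$, for small $\gamma$ such a $G_l$ satisfies $|G_l-X|\le X/2$, and for all $\nu>0$,
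$$\frac1{\nu+G_l}=\frac1{\nu+X}-\frac{\mathrm i\gamma Y}{(\nu+X)^2}+\tilde O(\gamma^2/X).$$
If (6) holds at all indices below $j$, summing gives
$$z_j=\sum_{l\le j}\frac1{\nu_l+X}+\mathrm i\gamma\Big(1-\sum_{l\le j}\frac{Y}{(\nu_l+X)^2}\Big)+\tilde O(\gamma^2).$$
In particular $\operatorname{Im}z_j\ge\gamma\eta/2$ for small $\gamma$, so the recursion is well defined.

Suppose that (6) holds up to and including $j=r$. The average of the eigenvalues $\lambda$ of $M_r$, with weights proportional to $|\lambda-z_r|^{-2}$, equals
$$\operatorname{Re}z_r+\operatorname{Im}z_r\,\frac{\operatorname{Re}G_r}{\operatorname{Im}G_r}=Q+(1-\sigma)\frac XY+\tilde O(\gamma),$$
where we used $X\le2Y$. This average is at least $\lambda_{\min}(M_r)$. Fix $\gamma$ as a power of $\delta$ so that the estimates above hold and the last error is at most $\eta$. It remains to bound the probability that (6) fails. From now on, $1/\gamma=\tilde O(1)$.

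*Step 2: one update.* Suppose that (6) holds at all indices below $j$. Write
$$u=u_j,\quad\Delta=z_j-z_{j-1},\quad R_0=(M_{j-1}-z_{j-1})^{-1},\quad R=(M_{j-1}-z_j)^{-1}.$$
Then $\Delta$, $R_0$ and $R$ depend only on $u_1,\dots,u_{j-1}$. We have $|\Delta|\le2/X$, and both resolvents have operator norm $\tilde O(1)$. Also $\|R_0\|_F^2=\operatorname{Im}G_{j-1}/\operatorname{Im}z_{j-1}=\tilde O(X)$.

The identity $R=R_0+\Delta RR_0$ gives $\|R\|_F^2=\tilde O(X)$ and
$$\operatorname{tr}R=G_{j-1}+\Delta\operatorname{tr}R^2-\Delta^2\operatorname{tr}(R^2R_0)=G_{j-1}+\Delta\operatorname{tr}R^2+\tilde O(1/X).\tag{7}$$
In particular, $\operatorname{tr}R=G_{j-1}+\tilde O(1)$. By the Sherman–Morrison formula,
$$G_j=\operatorname{tr}R-\frac{u^\top R^2u}{\nu_j+u^\top Ru}.\tag{8}$$
Since $|u^\top R^2u|\le\|Ru\|^2=\operatorname{Im}(u^\top Ru)/\operatorname{Im}z_j$, the fraction has modulus at most $1/\operatorname{Im}z_j$. Thus $G_j-G_{j-1}=\tilde O(1)$ for every value of $u$.

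Call the step *good* if
$$|u^\top Ru-\operatorname{tr}R|\le\xi X\quad\text{and}\quad|u^\top R^2u-\operatorname{tr}R^2|\le\xi X,$$
and *bad* otherwise. In a good step, the denominator in (8) is $\Delta^{-1}(1+\tilde O(\xi))$. For small $\xi$, the fraction is then $\Delta\operatorname{tr}R^2+\tilde O(\xi)$. By (7), $G_j-G_{j-1}=\tilde O(\xi)$. None of these implied constants depends on $\xi$.

*Step 3: counting bad steps.* If fewer than $\xi X$ of the executed steps are bad, then every executed step satisfies
$$|G_j-G_0|\le r\,\tilde O(\xi)+\xi X\,\tilde O(1)=\tilde O(\xi X).$$
Fix $\xi$ as a power of $\delta$ for which this is at most $\gamma^2X$. Then (6) can fail only if at least $\xi X$ steps are bad.

Apply the Hanson–Wright inequality to the real and imaginary parts of $R$ and $R^2$. Given the past, a step is bad with probability at most $p=8\exp(-\delta^{C}X)$, for a universal $C$. Hence at least $\xi X$ steps are bad with probability at most $2^rp^{\xi X}$. For $C_1$ large enough, this is at most $\exp(-\delta^{C_1}X^2)$. ∎

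### B.4 A block with bounded eigenvalues

**Lemma 6.** *There is a universal $C_2$ such that the following holds. Let $(c_m)$ be a finite list in $(0,1/\delta]$ with*
$$L=\sum c_m\ge\delta^{-C_2},\qquad L\le\sum c_m^2\le L+1.$$
*Then some matrix dominated by $((1+\delta)c_m)$ has cost at least $(1-\delta)L$.*

**Proof.** *Step 1: separating scales.* The intervals $(\eta^{4j+4},\eta^{4j}]$, for $1\le j\le\lceil1/\eta\rceil$, are disjoint. So for one of them, say $(\kappa,\theta]$ with $\kappa=\eta^4\theta$, the entries it contains have sum at most $\eta L$. Discard these entries. Call the entries above $\theta$ *heavy*, and those at most $\kappa$ *light*.

Let $B$ be the $D\times D$ diagonal matrix of heavy entries, with $X=\operatorname{tr}B$ and $Y=\operatorname{tr}B^2$. Put
$$P=\lceil L/(\theta\eta^2)\rceil,\qquad T=\max\Big\{0,\ \sum_{\rm light}c_m-P\kappa\Big\}.$$
Then $\delta^2Y\le D\le\eta^2P$ and $P\kappa\le\eta L$. Moreover,
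$$(1-\eta)L\le Y\le L+1,\qquad(1-2\eta)L\le X+T\le L.\tag{9}$$
Let $u_1,\dots,u_P$ be independent standard Gaussian vectors in $\mathbb R^D$.

*Step 2: one selection, with multiplicities.* Fix integers $k_1,\dots,k_P\ge0$ with $n=\sum k_i\le(1-\delta)L$. Fix also $\nu>0$ with $|X+\nu-L|\le2\eta L$. We claim that, with probability at least $1-\exp(-\delta^{C_1+6}L^2)$,
$$\lambda_{\min}(M)\le1+6\eta,\qquad\text{where }M=B^{-1}+\frac1\nu\sum_ik_iu_iu_i^\top.\tag{10}$$

For $0<a\le1$, define $B_a^{-1}=(1-a)I+aB^{-1}$, and $\nu_i=\nu/(ak_i)$ for the indices with $k_i>0$. Then
$$(1-a)I+aM=B_a^{-1}+\sum_i\nu_i^{-1}u_iu_i^\top.$$
Let $X_a,Y_a,Q_a,\sigma_a$ be the quantities of Lemma 5 for these data. Each diagonal entry of $B_a$ lies between the corresponding $c_m$ and $1$. Hence $\|B_a\|\le1/\delta$ and
$$X_a\ge\sum_{\rm heavy}\min\{c_m,1\}\ge\delta^2Y\ge\delta^3L.$$
For $C_2\ge C_1+3$, Lemma 5 thus applies, with the claimed probability, as soon as $X_a\le2Y_a$ and $\sigma_a\le1-\eta$. We choose $a$ in one of two ways.

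*Case $\sigma_1\le1-\eta$.* Take $a=1$. By (9), $X\le2Y$. Since $n\le\nu+X$, the right side of (5) is
$$\frac XY+\sum_i\frac{k_i\nu}{(\nu+k_iX)^2}+\eta\le\frac XY+\frac{\nu}{\nu+X}+\eta\le\frac{X+\nu}{(1-2\eta)L}+\eta\le1+6\eta.$$

*Case $\sigma_1>1-\eta$.* The function $a\mapsto\sigma_a$ is continuous and tends to $0$ as $a\to0$. Take $a$ with $\sigma_a=1-\eta$. The function $f(a)=\nu/a+X_a$ is convex on $(0,1]$, and
$$f(1)\ge(1-2\eta)L,\qquad f'(1)=Y-X-\nu\le3\eta L.$$
Hence $f\ge(1-5\eta)L$ on $(0,1]$, and
$$Q_a=\sum_i\frac{k_i}{\nu/a+k_iX_a}\le\frac n{f(a)}\le1-\frac\delta2.$$
Also $1-\eta=\sigma_a\le Q_aY_a/X_a$, which gives $X_a\le2Y_a$. The right side of (5) is at most $1-\delta/2+3\eta<1$. So $(1-a)I+aM$ has an eigenvalue below $1$, and therefore so does $M$. This proves the claim.

*Step 3: all selections at once.* There are at most $(P+1)^L$ vectors $(k_i)$, and $\log(P+1)\le\log L+\tilde O(1)$. For $C_2$ large enough and any fixed $\nu$ as above, (10) therefore holds for all of them with probability at least $3/4$.

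If $T>0$, we use this event with $\nu=T$. If $T=0$, every $\nu\in(0,1]$ is allowed. The events decrease as $\nu\downarrow0$, so their intersection also has probability at least $3/4$, and we use the intersection.

The singular values of a standard Gaussian $P\times D$ matrix lie in $[\sqrt P-2\sqrt D,\sqrt P+2\sqrt D]$ with probability at least $1-2e^{-D/2}$ (Davidson and Szarek, 2001, Theorem II.13). This exceeds $1/2$, because $D\ge\delta^2Y$ is large. We may thus fix $u_1,\dots,u_P$ in the event above such that
$$(1-2\eta)^2I\preccurlyeq\frac1P\sum_iu_iu_i^\top\preccurlyeq(1+2\eta)^2I.\tag{11}$$

*Step 4: the matrix.* We form $P$ disjoint groups of indices $x$, with masses $p_x>0$ that sum to $1/P$ in each group.

If $T=0$, each group is a single index. If $T>0$, fill the groups in turn with light entries, closing a group once its sum reaches $T/P$. Each group uses less than $T/P+\kappa$, so there are enough light entries. Scale down the entries of each group so that their sum is exactly $T/P$, and call the resulting values $Tp_x$.

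For $x$ in group $i$, define
$$\psi_x=\sqrt{p_x}\,\big(B^{1/2}u_i,\ \sqrt T\,e_x\big).$$
The Gram matrix is $K=K_1+\operatorname{diag}(Tp_x)$. By (11), $K_1$ has rank $D$ and is dominated by $(1+2\eta)^2$ times the heavy entries. Order the list decreasingly. Weyl's inequalities give
$$\lambda_m(K)\le(1+2\eta)^2c_m+\kappa\le(1+5\eta)c_m\qquad(m\le D),$$
and show that $\lambda_{D+j}(K)$ is at most the $j$-th largest of the values $Tp_x$. So $K$ is dominated by $((1+5\eta)c_m)$.

*Step 5: its cost.* Let $|S|\le(1-\delta)L$, and let $k_i$ be the number of elements of $S$ in group $i$.

If $T>0$, take a unit vector $y$ with $y^\top My\le1+6\eta$, by (10). Put $\zeta_x=-u_i^\top y/\sqrt T$ for $x\in S$ in group $i$, and $\zeta_x=0$ for $x\notin S$.

If $T=0$, take a limit point $y$ of such unit vectors as $\nu\downarrow0$. It satisfies $y^\top B^{-1}y\le1+6\eta$, and $u_i^\top y=0$ whenever $k_i>0$. Put $\zeta_x=0$ for all $x$.

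In both cases, $\zeta=(B^{-1/2}y,(\zeta_x))$ is orthogonal to $\psi_x$ for all $x\in S$, and $\|\zeta\|^2\le1+6\eta$. Furthermore,
$$\sum_x\langle\zeta,\psi_x\rangle^2=\frac1P\sum_i(u_i^\top y)^2-\sum_{x\in S}Tp_x\zeta_x^2\ge(1-2\eta)^2-\kappa\|\zeta\|^2.$$
Hence $E_K(S)\ge1-11\eta$. Since $\eta=\delta^2$ and $\delta$ is small, the matrix $(1+\delta/2)K$ has error greater than $1$ on every such $S$, and is dominated by $((1+\delta)c_m)$. ∎

### B.5 Combining the blocks

Let $N=N(\varepsilon)$, which is at least $1$ because $b_1(t)>1$. Put $\delta=N^{-1/(C_2+1)}$, so that $\delta^{-C_2}=\delta N$. We may assume $\delta\le\delta_0$. Otherwise $N$ is bounded by a universal constant, and the proposition is trivial for large $C$.

**Choice of $t$.** The ratio $\sum b_m(t)^2/\sum b_m(t)$ is continuous in $t$. For $t<1$ it is at most $1/(1-t)$. It tends to infinity as $t\uparrow\mu_1/(\mu_1-\varepsilon)$, because $b_1(t)\to\infty$ while the terms with $\mu_m<\mu_1$ keep a bounded sum. Choose $t$ so that the ratio equals $1+\delta$.

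Write $b_m=b_m(t)$ and $c_m=b_m/(1+\delta)$. This sequence is non-increasing, and
$$\sum c_m^2=\sum c_m=:L_0\ge(1-\delta)N.$$

**Splitting the sequence.** Let $m_0$ be the number of entries greater than $1/\delta$. Their sum is at most $\delta\sum c_m^2=\delta L_0$. Choose $m_2>m_0$ with $\sum_{m>m_2}c_m\le1$. Let $m_1$ be the largest index in $[m_0,m_2]$ for which
$$A=\sum_{m_0<m\le m_1}c_m(c_m-1)\ge0.$$
We check that $A\le1$, using $\sum_{m\ge1}c_m(c_m-1)=0$.

- If $m_1=m_2$, then $A\le\sum_{m>m_2}c_m(1-c_m)\le1$.
- If $m_1<m_2$, adding the next term makes the sum negative. So $c_{m_1+1}<1$ and $A<1/4$. All later terms are negative too. Since the full series sums to zero, we must then have $m_0\ge1$.

**The two blocks.** Let $L=\sum_{m_0<m\le m_1}c_m$. If $L\ge\delta^{-C_2}$, apply Lemma 6 to these entries. Otherwise omit this block. Either way, we obtain a cost of at least $(1-\delta)L-\delta N$.

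If $m_1<m_2$, apply Lemma 4 with $\beta=c_1>1/\delta$ and the entries $c_m$, $m_1<m\le m_2$. This block costs at least $(1-2\delta)\sum_{m_1<m\le m_2}c_m$.

The blocks use disjoint entries. Their direct sum $K$ is therefore dominated by $(b_m)$, and
$$\operatorname{cost}(K)\ge(1-2\delta)\big((1-\delta)L_0-1\big)-\delta N\ge N-6\delta N.$$

**Back to the given spectrum.** Let $J$ be the size of $K$. Keeping its eigenvectors, raise its eigenvalues to $b_1,\dots,b_J$. This does not decrease the cost. Let $K'$ have the same eigenvectors, with eigenvalues $\mu_1,\dots,\mu_J$. By (1),
$$K^{-1}-I=t\,(\varepsilon K'^{-1}-I).$$
If $|S|<\operatorname{cost}(K)$, some $h$ vanishing on $S$ has $h^\top K^{-1}h<\|h\|^2$. Then $\varepsilon\,h^\top K'^{-1}h<\|h\|^2$, so $E_{K'}(S)>\varepsilon$.

The operator $K'\oplus\operatorname{diag}(\mu_m)_{m>J}$ has exactly the given spectrum. By Section B.1, it defines a kernel that needs at least $N-6N^{1-1/(C_2+1)}$ nodes. ∎

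## Appendix C. Proof of Proposition 3

**Upper bound.** Let $s_n$ be the $n$-th elementary symmetric function of the spectrum, and let $s_n^{(m)}$ be the same function with $\mu_m$ omitted. Let $g_m$ be the coordinates of $g$ in the eigenbasis of $\Sigma$. Theorem 4 of Belhadji et al. (2020) states that, if $n$ nodes are drawn with density proportional to the determinant of their kernel matrix, then
$$\mathbb E\,E(S,g)=\sum_mg_m^2\,\frac{\mu_ms_n^{(m)}}{s_n}.$$
Since $\mu_ms_n^{(m)}\le s_{n+1}$, some $S$ has $E(S,g)\le\lambda:=s_{n+1}/s_n$.

Newton's inequalities give $s_{n+1}^{(m)}s_{n-1}^{(m)}\le(s_n^{(m)})^2$, which extends to summable sequences by taking limits. Therefore, for each $m$,
$$\lambda=\frac{\mu_ms_n^{(m)}+s_{n+1}^{(m)}}{\mu_ms_{n-1}^{(m)}+s_n^{(m)}}\le\frac{s_n^{(m)}}{s_{n-1}^{(m)}},\qquad\text{so}\qquad\frac{\mu_m}{\mu_m+\lambda}\ge\frac{\mu_ms_{n-1}^{(m)}}{s_n}.$$
Summing over $m$ gives $d(\lambda)\ge n$. For $n=\lceil d(\varepsilon)\rceil$, this implies $\lambda\le\varepsilon$.

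**Lower bound.** Let $(\kappa_x)_{x\in\mathbb N}$ list the eigenvalues that are at most $\mu_1/2$, and put $d'=\sum_x\kappa_x/(\kappa_x+\varepsilon)$. Define $w_x>0$ by
$$w_x^2=\frac{a\,\kappa_x\varepsilon}{(\kappa_x+\varepsilon)^2},$$
with $a$ chosen so that $\|w\|^2=\mu_1/2$. Then $1/a\le2d'/\mu_1$.

The operator $K=ww^\top+\operatorname{diag}(\kappa)$ is injective. Its largest eigenvalue is at most $\mu_1$, and by interlacing its $m$-th eigenvalue is at most $\mu_m$. Raise its eigenvalues to $(\mu_m)$, keeping the eigenvectors. This only enlarges $K^{1/2}\mathbb B$.

Take the kernel of Section B.1 with $\rho_x=w_x^2/\|w\|^2$. In $\ell_2$ coordinates, the constant function $1$ becomes $g=w/\|w\|$.

Given a finite set $S$, put $y_x=-w_x/\sqrt{\kappa_x}$ on $S$ and $y_x=w_x\sqrt{\kappa_x}/\varepsilon$ elsewhere. The vector $h_x=w_x+\sqrt{\kappa_x}\,y_x$ vanishes on $S$ and has squared RKHS norm at most $1+\|y\|^2$. Using $\langle g,h\rangle^2\ge2\langle w,h\rangle-\|w\|^2$, we get
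$$\begin{aligned}\langle g,h\rangle^2-\varepsilon(1+\|y\|^2)&\ge\sum_{x\notin S}w_x^2\Big(1+\frac{\kappa_x}\varepsilon\Big)-\sum_{x\in S}w_x^2\Big(1+\frac\varepsilon{\kappa_x}\Big)-\varepsilon\\&=a\,(d'-|S|)-\varepsilon.\end{aligned}$$
If $E(S,1)\le\varepsilon$, the left side is non-positive. Hence
$$|S|\ge d'-\frac{2\varepsilon d'}{\mu_1}\ge d'-\frac2{\mu_1}\sum_x\kappa_x.$$
Each omitted eigenvalue $\mu_m>\mu_1/2$ contributes less than $1<2\mu_m/\mu_1$ to $d(\varepsilon)$. Therefore $|S|\ge d(\varepsilon)-2\operatorname{tr}\Sigma/\mu_1$. ∎
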